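# Locally Private Sparse Regression: Optimal Sample Size and Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-sparse regression vector in $\mathbb R^d$ from $n$ users under interactive $\varepsilon$-local differential privacy. The best known error bound is $\tilde O(k\sqrt d/(\varepsilon\sqrt n))$, against a lower bound of $\Omega(\sqrt{kd}/(\varepsilon\sqrt n))$. We close this gap. With noise level $\sigma$ and an unknown design of restricted eigenvalue $\mu$, the minimax error is of order $\sigma\sqrt{kd}/(\mu\varepsilon\sqrt n)$. Beyond an explicit burn-in, this holds up to absolute constants for bounded data and up to a logarithm for sub-Gaussian data.

We also determine how much interaction is needed. For Gaussian designs with condition number $\kappa$ and target error $\delta$, let $r^\star=\min\{k,\sqrt\kappa\log(1/\delta)\}$. With $O(r^\star)$ rounds, a sample size nearly linear in $d$ suffices. With fewer than $r^\star/8$ rounds, every protocol needs a sample size quadratic in $d$.

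## 1 Introduction

Sparsity makes it possible to estimate a regression vector from far fewer observations than its dimension. The basic model is
$$y=\langle x,\theta^\star\rangle+\xi,\qquad \mathbb E[x\xi]=0,\qquad \|\theta^\star\|_0\le k, \tag{1}$$
where $x\in\mathbb R^d$ and $\Sigma=\mathbb E[xx^T]$ is unknown. Under local differential privacy (LDP), each observation stays with its owner and the analyst sees only randomized messages. A protocol then uses two resources: users and rounds of interaction.

Neither requirement has been determined for (1). Wang and Xu (2019) showed that the number of users must be at least linear in $d$, even for $k=1$. For sequentially interactive protocols and sub-Gaussian data, Zhu et al. (2024) proved that the $\ell_2$ error lies between
$$\Omega\Big(\frac{\sqrt{kd}}{\varepsilon\sqrt n}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{k\sqrt d}{\varepsilon\sqrt n}\Big). \tag{2}$$
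This upper bound is still the one reported by Zhang et al. (2026).

Zhu et al. also gave a one-round protocol with error $\tilde O(d\sqrt k/(\varepsilon\sqrt n))$, which calls for a sample size quadratic in $d$. How many rounds does it take to pass from quadratic to linear? Smith et al. (2017) raised this question about interaction for private convex optimization in general.

**Related Work:** If $\Sigma=I$ is known, (1) reduces to estimating the sparse mean $\mathbb E[xy]$. That problem is well understood under local constraints (Duchi et al., 2018; Duchi and Rogers, 2019; Acharya et al., 2022, 2023). The reduction fails for unknown $\Sigma$.

Separations between models of interaction are known for classification, convex losses and pointer chasing (Daniely and Feldman, 2019; Dagan and Feldman, 2020; Joseph et al., 2020). Lower bounds of order $\sqrt\kappa\log(1/\delta)$ are known for first-order methods (Nesterov, 2004) and for structurally restricted distributed algorithms (Arjevani and Shamir, 2015). They do not cover LDP protocols, which may ask for arbitrary functions of a record. Dagan and Shamir (2018) showed that detecting a weakly correlated pair of coordinates takes communication quadratic in $d$. Our round lower bound uses an effect of this kind along Nesterov's tridiagonal quadratic.

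Our protocols use the multistage scheme for sparse stochastic optimization of Agarwal et al. (2012), with hard thresholding between stages as in Juditsky et al. (2023). To save rounds, we restart an accelerated method with restricted strong convexity in place of strong convexity, as Li et al. (2018) do to save gradient evaluations.

**Contributions:** Informally, we prove the following.

- To reach error $\delta$, it suffices to have $O(\sigma^2kd/(\mu^2\varepsilon^2\delta^2))$ users, each sending one bit. This saves a factor $k$ in sample size over (2). For bounded data the leading term has no logarithm, not even $\log d$.
- This sample size is necessary, even for fully interactive protocols. The factor $\mu^{-2}$ is necessary already for Gaussian designs, as long as $n\lesssim\mu d^2/\varepsilon^2$.
- With $O(\log d)$ times more users, $O(\sqrt\kappa\log(1/\delta))$ rounds suffice.
- Any protocol with $r\le k/3$ rounds and $n\lesssim d^2/(r^3\varepsilon^2)$ users has error $\Omega\big((\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^r\big)$ on some Gaussian instance. This is the main technical result. It shows that arbitrary private protocols obey the same limit as accelerated gradient descent.

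## 2 Problem Setup

Throughout, $0<\varepsilon\le1$, and $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\Sigma^2=v^T\Sigma v$. The excess risk and its gradient are
$$f(\theta)=\tfrac12\|\theta-\theta^\star\|_\Sigma^2,\qquad \nabla f(\theta)=\mathbb E[x(\langle x,\theta\rangle-y)].$$

**Local privacy.** There are $n$ users with i.i.d. records $w_i=(x_i,y_i)$. In each round, every user sends a message, possibly empty, from a countable set. The message may depend on her record, her private coins, public coins, and all messages of earlier rounds.

The protocol is $\varepsilon$-LDP if, for every value of the public coins, changing one record changes the probability of any transcript by a factor of at most $e^\varepsilon$. This is the *fully interactive* model, and our lower bounds hold in it. Our protocols are *sequentially interactive*: each user speaks once.

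A protocol is *$\delta$-accurate* on a class of distributions if its output satisfies $\|\hat\theta-\theta^\star\|\le\delta$ with probability at least $3/4$ under every member of the class.

**Restricted strong convexity.** We assume
$$\|v\|_\Sigma^2\ge\mu\|v\|^2\qquad\text{whenever}\qquad\|v\|_1\le34\sqrt k\,\|v\|. \tag{3}$$
This holds if $\Sigma\succeq\mu I$, and it also allows singular $\Sigma$.

**Assumptions.** We consider two classes of distributions satisfying (1), (3) and $\|\theta^\star\|\le B$.

- In the bounded class $\mathcal P_{\rm bd}$, $\|x\|_\infty\le1$ and $|\xi|\le\sigma$ almost surely.
- In the sub-Gaussian class $\mathcal P_{\rm sg}$, both $\Pr(|\langle x,v\rangle|>t\|v\|)$ and $\Pr(|\xi|>t\sigma)$ are at most $2e^{-t^2/4}$, for all $v$ and $t>0$. This implies $\Sigma\preceq8I$.

The parameters of the class are known to the protocol, but $\Sigma$ is not.

### 2.1 Example: Gaussian Design

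For $\kappa\ge4$, let $\mathcal G(\kappa)$ be the class of centered, jointly Gaussian instances of (1) such that:

- the features have unit variance, and the spectrum of $\Sigma$ lies in $[\frac2{\kappa+1},\frac{2\kappa}{\kappa+1}]$;
- $\|\theta^\star\|\le1$, and the noise has standard deviation at most $4$.

Then $\mathcal G(\kappa)\subset\mathcal P_{\rm sg}$ with $\mu=2/(\kappa+1)$, $B=1$ and $\sigma=4$.

**Hidden path.** Put
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\rho=\frac q{1+q^2}<\frac12 .$$
Let $J=(j_1,\dots,j_m)$ be a list of distinct coordinates, and write $x_{j_0}:=y$. For $0\le s\le m$, let $P_J^s$ be the centered Gaussian law of $(x,y)$ with unit variances,
$$\mathbb E[x_{j_{t-1}}x_{j_t}]=\rho\qquad(1\le t\le s),$$
and all other covariances zero. Under $P_J^m$, only the first feature on the path is correlated with $y$, although the whole path is needed to predict $y$ optimally.

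**Lemma 1.** *Let $m=3r\le k$. Under $P_J^m$, the vector $\theta^\star$ is supported on $J$, the numbers $\tau_t=|\theta^\star_{j_t}|$ do not depend on $J$, and*
$$\sum_{t>r}\tau_t^2\ge\frac{q^{2r}}{27}\|\theta^\star\|^2 .$$
*After $y$ is divided by $\|\theta^\star\|$, the distribution belongs to $\mathcal G(\kappa)$.*

## 3 Theoretical Results

We treat the sample size first and the number of rounds second. Our two main protocols work in phases, each of which halves the error.

**Definition.** A phase has a $k$-sparse center $\theta_0$ and a radius $\Delta$. Put $R=\sqrt{2k}\,\Delta$, and let $u_1,\dots,u_{2d}$ enumerate $\pm e_1,\dots,\pm e_d$. For a probability vector $p\in\mathbb R^{2d}$, define
$$\theta(p)=\theta_0+R\sum_ap_au_a,\qquad\mathcal K=\{p:\|\theta(p)-\theta_0\|\le\Delta\}.$$
The uniform vector $\bar p$ lies in $\mathcal K$, and $\theta(\bar p)=\theta_0$.

To obtain a *report* on $(\theta,u_a)$, we ask a fresh user to clip $\langle x,u_a\rangle(\langle x,\theta\rangle-y)$ to $[-G,G]$. If the clipped value is $v$, she sends a random sign with mean $\tanh(\varepsilon/2)\,v/G$. This is $\varepsilon$-LDP for arbitrary data. The report is her sign multiplied by
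$$A=G/\tanh(\varepsilon/2)\le3G/\varepsilon .$$

**Parameter Specification.** In a phase of radius $\Delta$, set $\Gamma=\mu\Delta^2/3456$ and
$$G=\sigma+2R\ \ \text{ for }\mathcal P_{\rm bd},\qquad G=4(\sigma+2\Delta)\log\frac{48R(\sigma+2\Delta)}{\Gamma}\ \ \text{ for }\mathcal P_{\rm sg}. \tag{4}$$
For a target error $\delta\le B/2$, write
$$S=\lceil\log_2(B/\delta)\rceil,\qquad\ell=\log\big(e+k(1+\sigma/\delta)/\mu\big).$$

> **Algorithm 1: Restarted private regression**
>
> Input: target error $\delta$, failure probability $\zeta\in(0,1)$, and an inner solver. Set $\theta_0=0$.
>
> For $j=S,S-1,\dots,1$:
> 1. Set $\Delta=2^j\delta$. Run $\lceil8(j+\log(1/\zeta))\rceil$ independent copies of the solver in parallel.
> 2. Select an output that is within $\Delta/6$ of more than half of the outputs. If there is none, select any output.
> 3. Keep its $k$ entries of largest magnitude, and call the result $\theta_0$.
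>
> Return $\hat\theta=\theta_0$.

The first solver treats the signed coordinates as the arms of a bandit. It is the INF strategy of Audibert and Bubeck (2009), in the mirror descent form of Audibert et al. (2014). It uses the Bregman divergence of $-2\sum_a\sqrt{p_a}$, namely
$$D(p,p')=\sum_a\frac{(\sqrt{p_a}-\sqrt{p'_a})^2}{\sqrt{p'_a}} .$$

> **Algorithm 2: Bandit solver**
>
> Set $T=\lceil64A^2R^2d/\Gamma^2\rceil$, $\eta=1/(A\sqrt{2T})$ and $p_1=\bar p$.
>
> For $t=1,\dots,T$:
> 1. Draw $a_t\sim p_t$ and obtain a report $Z_t$ on $(\theta(p_t),u_{a_t})$.
> 2. Let $\hat c_t\in\mathbb R^{2d}$ have entry $(Z_t+A)/p_{t,a_t}$ at $a_t$ and zeros elsewhere.
> 3. Set $p_{t+1}=\arg\min_{p\in\mathcal K}\{\eta\langle\hat c_t,p\rangle+D(p,p_t)\}$.
>
> Return $\frac1T\sum_t\theta(p_t)$.

**Theorem 1.** *Algorithm 1 with Algorithm 2 is $\varepsilon$-LDP and returns $\hat\theta$ with $\|\hat\theta-\theta^\star\|\le\delta$ with probability at least $1-\zeta$. The number of users is at most*
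$$\mathcal P_{\rm bd}:\qquad C\,\frac{kd}{\mu^2\varepsilon^2}\Big(\frac{\sigma^2}{\delta^2}+kS^2\Big)\log\frac2\zeta, \tag{5}$$
$$\mathcal P_{\rm sg}:\qquad C\ell^2\,\frac{kd}{\mu^2\varepsilon^2}\Big(\frac{\sigma^2}{\delta^2}+S^2\Big)\log\frac2\zeta. \tag{6}$$

**Theorem 2.** *Let $k\le d/2$, $\mu\le1$ and $\delta\le\min\{B,\sigma\}/32$, and put $n^\star=\sigma^2kd/(\mu^2\varepsilon^2\delta^2)$. Consider any $\varepsilon$-LDP protocol with $n$ users.*

*(a) If it is $\delta$-accurate on $\mathcal P_{\rm bd}$ and $\delta\le\sigma/(32\sqrt k)$, then $n\ge cn^\star$.*

*(b) If it is $\delta$-accurate on $\mathcal P_{\rm sg}$, then $n\ge cn^\star$.*

*(c) Let $k\ge2$. If it is $\delta$-accurate on the jointly Gaussian members of $\mathcal P_{\rm sg}$ with unit-variance features and $\mu I\preceq\Sigma\preceq2I$, then $n\ge c\min\{n^\star,\mu d^2/\varepsilon^2\}$.*

**Remarks:** Without privacy, best subset selection on the Gaussian instances in (c) has squared error $O(\sigma^2k\log(ed/k)/(\mu n))$ (Raskutti et al., 2011). In the range covered by (c), local privacy therefore also squares the dependence on $1/\mu$, regardless of computational power.

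**Corollary 1.** *Under the conditions of Theorem 2, the minimax sample complexity on $\mathcal P_{\rm bd}$ is $\Theta(n^\star)$ whenever $32\sqrt k\,S\delta\le\sigma$. On $\mathcal P_{\rm sg}$ with $B\le\sigma$, it lies between $cn^\star$ and $C\ell^2n^\star$.*

Algorithm 2 uses one round per user. To reduce the number of rounds, suppose that $\Sigma\preceq LI$ for a known $L\le8$, which is no restriction on $\mathcal P_{\rm sg}$, and let $\kappa=L/\mu$. The next solver is an accelerated stochastic method in the form of Lan (2012). Its proximal term has a Euclidean part, which absorbs the curvature, and an entropic part, which absorbs the privacy noise.

> **Algorithm 3: Accelerated solver**
>
> Set $N=\lceil84\sqrt\kappa\rceil$, $b=\lceil9A^2R^2\log(2d)/(N\Gamma^2)\rceil$ and $h=AR\sqrt{N^3/(2b\log(2d))}$. Set $p_0=\bar p$ and $v_0=\bar v_0=\theta_0$.
>
> For $t=1,\dots,N$, with $\gamma_t=2/(t+1)$:
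> 1. Set $z_t=(1-\gamma_t)\bar v_{t-1}+\gamma_tv_{t-1}$.
> 2. In one round, obtain $b$ reports on $(z_t,e_j)$ for every $j$. Let $\hat g_{t,j}$ be their average.
> 3. Set $p_t=\arg\min_{p\in\mathcal K}\{t\langle\hat g_t,\theta(p)\rangle+L\|\theta(p)-v_{t-1}\|^2+h\,\mathrm{KL}(p\|p_{t-1})\}$.
> 4. Set $v_t=\theta(p_t)$ and $\bar v_t=(1-\gamma_t)\bar v_{t-1}+\gamma_tv_t$.
>
> Return $\bar v_N$.

**Theorem 3.** *(a) Algorithm 1 with Algorithm 3 has the privacy and accuracy guarantees of Theorem 1 and uses $O(\sqrt\kappa\log(B/\delta))$ rounds. Its number of users is at most $C\log(2d)$ times (5) or (6), respectively.*

*(b) On the members of $\mathcal P_{\rm sg}$ with $\Sigma\succeq\mu I$, there is also a $\delta$-accurate $\varepsilon$-LDP protocol with $k+1$ rounds and $\varepsilon^{-2}d\log(2d)\cdot\mathrm{poly}(k,1/\mu,(B+\sigma)/\delta)$ users.*

**Theorem 4.** *Let $\kappa\ge4$, $1\le r\le\min\{k/3,d/100\}$ and $n\le d^2/(10^5r^3\varepsilon^2)$. For every $r$-round $\varepsilon$-LDP protocol with $n$ users, there is an instance in $\mathcal G(\kappa)$ on which, with probability at least $3/4$,*
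$$\|\hat\theta-\theta^\star\|\ge\frac1{11}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^r .$$

**Remarks:** Theorem 4 allows every user to speak in every round and places no restriction on what she computes. For fixed $\kappa$ and $r$, the error stays above a positive constant until $n$ is of order $d^2/\varepsilon^2$. So no constant number of rounds attains the rate of Corollary 1 for all $k$, even on well-conditioned designs.

**Corollary 2.** *Let $\kappa\ge4$, $d\ge100k$, $\delta\le1/121$ and $r^\star=\min\{k,\sqrt\kappa\log(1/\delta)\}$. The following hold for $\delta$-accuracy on $\mathcal G(\kappa)$.*

*(a) With $O(r^\star)$ rounds, $\varepsilon^{-2}d\log(2d)\cdot\mathrm{poly}(k,\kappa,1/\delta)$ users suffice. If $k\ge\sqrt\kappa\log(1/\delta)$, then $\tilde O(\kappa^2kd/(\varepsilon^2\delta^2))$ users suffice.*

*(b) With $1\le r<r^\star/8$ rounds, more than $d^2/(10^5r^3\varepsilon^2)$ users are necessary.*

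## 4 Conclusions

We have determined the sample complexity of interactive locally private sparse regression, and the number of rounds at which its dependence on the dimension drops from quadratic to nearly linear. For sufficiently large $k$, a single protocol is optimal in rounds and optimal up to logarithms in users. Our results concern $\varepsilon\le1$. We have not determined the exact logarithmic factors for sub-Gaussian data, or whether the factor $\log d$ in Theorem 3(a) is needed.

---

# Supplemental Material

## A Proof overview

The upper bounds follow from a guarantee for one phase. Condition (3) converts this guarantee into a halving of the error.

**Lemma 2.** *If $\theta_0$ is $k$-sparse and $\|\theta_0-\theta^\star\|\le\Delta$, then Algorithms 2 and 3 each return a point $\theta$ with $\|\theta-\theta^\star\|_1\le2R$ and $\mathbb Ef(\theta)\le3\Gamma$.*

For the lower bounds, write $P[g]=\int g\,dP$ and $\operatorname{osc}(g)=\sup g-\inf g$. We include the public coins in the transcript and prove all divergence bounds conditionally on them.

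Given the records, the probability of a transcript of the first $t$ rounds factors as $\prod_ig_i(w_i)$. Here $g_i(w)$ is the probability that user $i$, holding $w$ and shown the messages of the others, sends her part of the transcript. For every possible transcript, privacy gives
$$\sup g_i\le e^\varepsilon\inf g_i . \tag{7}$$
If the records are i.i.d. from $P$, the transcript has probability $\prod_iP[g_i]$. We denote its law by $Q_P$.

**Lemma 3.** *Let $P$ be a distribution and $P'$ a random distribution such that $\mathbb E\big((P'-P)[g]\big)^2\le\chi\operatorname{osc}(g)^2$ for every bounded $g$. Then $\mathbb E\,\mathrm{KL}(Q_P\|Q_{P'})\le5n\varepsilon^2\chi$.*

**Lemma 4.** *Suppose that under $P$ the coordinates $(x_a)_{a\in F}$ are independent of each other and of the remaining variables $W$. Let $g$ be bounded.*

*(a) Suppose that each $\varphi_a=\varphi_a(W,x_a)$ integrates to zero over $x_a$, and $P[\varphi_a^2]\le V$. For $a$ uniform in $F$,*
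$$\mathbb E\,P[g\varphi_a]^2\le\frac{V\operatorname{osc}(g)^2}{4|F|}.$$

*(b) Suppose that each $\psi_{aa'}=\psi_{aa'}(W,x_a,x_{a'})$ integrates to zero over $x_a$ and also over $x_{a'}$, and $P[\psi_{aa'}^2]\le V$. For a uniform ordered pair of distinct elements of $F$,*
$$\mathbb E\,P[g\psi_{aa'}]^2\le\frac{V\operatorname{osc}(g)^2}{2|F|(|F|-1)}.$$

By these lemmas, detecting an effect that involves one unknown coordinate takes $\Omega(d)$ users, while an effect that involves two takes $\Omega(d^2)$. On the hidden path, every edge beyond the next one has two unknown endpoints. We use this to show that a protocol advances by at most one vertex per round.

We also use a standard Gaussian integral. If $E$ is symmetric, $I\pm E\succ0$, and $\Lambda$ is the density of $N(0,I+E)$ with respect to $N(0,I)$, then
$$\mathbb E_{N(0,I)}\Lambda^2=\big(\det(I+E)\det(I-E)\big)^{-1/2}. \tag{8}$$

## B Proof of Lemma 1

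The matrix $\Sigma$ is the identity plus $\rho$ times the adjacency matrix of the path $j_1,\dots,j_m$. Its spectrum lies in $[1-2\rho,1+2\rho]=[\frac2{\kappa+1},\frac{2\kappa}{\kappa+1}]$. Define
$$\tau_t=q^t\,\frac{1-q^{2(m+1-t)}}{1-q^{2(m+1)}},\qquad0\le t\le m+1 .$$
Then $\tau_0=1$ and $\tau_{m+1}=0$. Since $q+1/q=1/\rho$, we also have $\tau_t=\rho(\tau_{t-1}+\tau_{t+1})$. So the solution of $\Sigma\theta^\star=\mathbb E[xy]=\rho e_{j_1}$ has entries $\theta^\star_{j_t}=(-1)^{t-1}\tau_t$ and vanishes off the path.

Concavity of $u\mapsto1-q^{2u}$ gives
$$q^t\,\frac{m+1-t}{m+1}\le\tau_t\le q^t .$$
With $m=3r$, it follows that
$$\sum_{t=r+1}^{2r}\tau_t^2\ge\frac{q^{2r}}9\sum_{t=1}^rq^{2t}\ge\frac{q^{2r}}{27}\sum_{t=1}^{3r}q^{2t}\ge\frac{q^{2r}}{27}\|\theta^\star\|^2 .$$
Finally, $\kappa\ge4$ gives $q\ge1/3$, so $\|\theta^\star\|\ge\tau_1\ge1/4$. The noise variance is at most $\operatorname{Var}(y)=1$. After rescaling, the regression vector has norm $1$ and the noise has standard deviation at most $4$. ∎

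## C Proof of Lemma 2

The vector $\theta^\star-\theta_0$ is $2k$-sparse, so $\|\theta^\star-\theta_0\|_1\le R$. Hence $\theta^\star=\theta(p^\star)$ for some $p^\star\in\mathcal K$. All query points and outputs lie in the convex set $\theta(\mathcal K)$, on which
$$\|\theta-\theta^\star\|_1\le2R,\qquad\|\theta-\theta^\star\|\le2\Delta .$$

**Bias.** We claim that the mean of a report on $(\theta,u_a)$ differs from $\langle\nabla f(\theta),u_a\rangle$ by at most $\beta=\Gamma/(2R)$. Let $v$ be the unclipped value. In $\mathcal P_{\rm bd}$ we have $|v|\le\sigma+2R=G$, so there is no bias.

In $\mathcal P_{\rm sg}$, put $s=\sigma+2\Delta$. A union bound over $\langle x,u_a\rangle$, $\langle x,\theta-\theta^\star\rangle$ and $\xi$ gives $\Pr(|v|>su)\le6e^{-u/4}$. By (4), the bias is at most
$$\mathbb E(|v|-G)_+\le24s\,e^{-G/(4s)}=\beta .$$

In both algorithms the probability vectors stay strictly positive, because $\mathcal K$ contains $\bar p$ and the regularizers have derivative $-\infty$ at zero. The three-point inequality for Bregman proximal steps therefore applies.

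**Analysis for Algorithm 2.** The three-point inequality gives
$$\eta\langle\hat c_t,p_t-p^\star\rangle\le D(p^\star,p_t)-D(p^\star,p_{t+1})+\eta\langle\hat c_t,p_t-p_{t+1}\rangle-D(p_{t+1},p_t).$$
Let $\omega_a=\sqrt{p_{t,a}}-\sqrt{p_{t+1,a}}$, so that $p_{t,a}-p_{t+1,a}\le2\sqrt{p_{t,a}}\,\omega_a$. Since $\hat c_t\ge0$, the last two terms sum to at most
$$\sum_a\Big(2\eta\hat c_{t,a}\sqrt{p_{t,a}}\,\omega_a-\frac{\omega_a^2}{\sqrt{p_{t,a}}}\Big)\le\eta^2\sum_ap_{t,a}^{3/2}\,\hat c_{t,a}^2 .$$
The conditional expectation of the right side is at most $4\eta^2A^2\sum_a\sqrt{p_{t,a}}\le4\eta^2A^2\sqrt{2d}$. Also $D(p^\star,\bar p)\le2\sqrt{2d}$. Summing over $t$,
$$\mathbb E\sum_t\langle\hat c_t,p_t-p^\star\rangle\le\sqrt{2d}\,\Big(\frac2\eta+4\eta A^2T\Big)=8A\sqrt{dT}.$$

Given the past, $\hat c_{t,a}$ has mean within $\beta$ of $\langle\nabla f(\theta(p_t)),u_a\rangle+A$. The constant $A$ cancels against $p_t-p^\star$. By convexity and $f(\theta^\star)=0$, the output satisfies
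$$\mathbb Ef\le8AR\sqrt{d/T}+2R\beta\le2\Gamma .$$

**Analysis for Algorithm 3.** Put $W_t=t(t+1)/2$, so that $W_t\gamma_t=t$ and $W_t\gamma_t^2\le2$. We have $\bar v_t-z_t=\gamma_t(v_t-v_{t-1})$. Smoothness at $z_t$, followed by convexity toward $\bar v_{t-1}$ and $\theta^\star$, gives
$$W_tf(\bar v_t)-W_{t-1}f(\bar v_{t-1})\le t\langle\nabla f(z_t),v_t-\theta^\star\rangle+L\|v_t-v_{t-1}\|^2 . \tag{9}$$
Let $V(p,p')=L\|\theta(p)-\theta(p')\|^2+h\,\mathrm{KL}(p\|p')$. This is a Bregman divergence, so
$$t\langle\hat g_t,v_t-\theta^\star\rangle\le V(p^\star,p_{t-1})-V(p^\star,p_t)-V(p_t,p_{t-1}).$$
Let $\nu_t$ be $\hat g_t$ minus its conditional mean. The Euclidean part of $V(p_t,p_{t-1})$ cancels the last term of (9). The right side of (9) is therefore at most
$$V(p^\star,p_{t-1})-V(p^\star,p_t)+2tR\beta+t\langle\nu_t,\theta^\star-\theta_0\rangle+\Big[-t\langle\nu_t,v_t-\theta_0\rangle-h\,\mathrm{KL}(p_t\|p_{t-1})\Big].$$
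The term $t\langle\nu_t,\theta^\star-\theta_0\rangle$ has mean zero. By the Gibbs variational inequality, the bracket is at most
$$h\log\sum_ap_{t-1,a}\exp\big(-tR\langle\nu_t,u_a\rangle/h\big).$$
By Hoeffding's lemma, each $\langle\nu_t,u_a\rangle$ is conditionally sub-Gaussian with variance proxy $A^2/b$. Jensen's inequality then bounds the expectation of the bracket by $t^2R^2A^2/(2hb)$.

Now sum over $t$, using $V(p^\star,\bar p)\le L\Delta^2+h\log(2d)$ and $\sum_tt^2\le N^3$, and divide by $W_N\ge N^2/2$. With the stated $h$, $N$ and $b$,
$$\mathbb Ef(\bar v_N)\le\frac{2L\Delta^2}{N^2}+3AR\sqrt{\frac{\log(2d)}{Nb}}+2R\beta\le3\Gamma .\qquad∎$$

## D Proof of Theorem 1 and Theorem 3

### D.1 Proof of Theorem 1 and Theorem 3(a)

Privacy holds because each user sends one $\varepsilon$-LDP bit.

**Accuracy.** The first phase satisfies the hypothesis of Lemma 2, since $2^S\delta\ge B$. Suppose that phase $j$ satisfies it, and let $\theta$ be the output of one copy of the solver. If $\|\theta-\theta^\star\|>\Delta/12$, then
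$$\|\theta-\theta^\star\|_1\le2\sqrt{2k}\,\Delta\le34\sqrt k\,\|\theta-\theta^\star\| .$$
In that case (3) gives $f(\theta)>\mu\Delta^2/288=12\Gamma$. By Lemma 2 and Markov's inequality, this has probability at most $1/4$.

By Hoeffding's inequality, more than half of the outputs are within $\Delta/12$ of $\theta^\star$, except with probability $\zeta e^{-j}$. On this event, the selection in step 2 succeeds. The selected point is within $\Delta/6$ of a good output, and hence within $\Delta/4$ of $\theta^\star$. This is the usual metric median argument (see Hsu and Sabato, 2016).

Step 3 moves to a nearest $k$-sparse vector, so it at most doubles the distance to $\theta^\star$. The new center is therefore within $\Delta/2$ of $\theta^\star$. Induction and $\sum_{j\ge1}e^{-j}<1$ prove the accuracy claim.

**Sample and round complexity.** One copy of Algorithm 2 uses $O(G^2kd/(\mu^2\varepsilon^2\Delta^2))$ users. By (4), $G^2/\Delta^2$ is
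$$O\Big(\frac{\sigma^2}{4^j\delta^2}+k\Big)\ \text{ in }\mathcal P_{\rm bd},\qquad O\Big(\ell^2\Big(\frac{\sigma^2}{4^j\delta^2}+1\Big)\Big)\ \text{ in }\mathcal P_{\rm sg}.$$
Multiplying by the $O(j\log(2/\zeta))$ copies and summing over $j\le S$ gives (5) and (6).

One copy of Algorithm 3 uses $Ndb\le Nd+9A^2R^2d\log(2d)/\Gamma^2$ users. Since $G\ge\Delta$ and $\mu\le L\le8$, the first term is at most a constant times the second. So the cost is $O(\log(2d))$ times the bound for Algorithm 2. The copies run in parallel, so the number of rounds is $SN$. ∎

### D.2 Proof of Theorem 3(b)

Rescale $y$ so that $B+\sigma=1$, and set $\lambda=\mu\delta/(16\sqrt k)$. We build sets $\emptyset=I_0\subseteq\dots\subseteq I_k$. Let $\theta^t$ minimize $f$ among vectors supported on $I_t$, and put $g^t=\nabla f(\theta^t)$.

Round $1$ estimates $\mathbb E[xy]$. For $1\le t\le k$, round $t+1$ estimates the columns of $\Sigma$ indexed by $I_t$. After round $t+1$, we form plug-in estimates $\hat\theta^t$ and $\hat g^t$. For $t<k$ we set
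$$I_{t+1}=I_t\cup\{j:|\hat g^t_j|>2\lambda\}.$$
We abort if a set has more than $s=64k/\lambda^2$ elements. Otherwise we return $\hat\theta^k$.

Suppose that every estimated entry has error at most $\omega\le\mu/(2s)$. Each estimated principal submatrix then has an inverse of norm at most $2/\mu$. Since $\|\theta^t\|_\Sigma\le\|\theta^\star\|_\Sigma\le\sqrt8$,
$$\|\hat\theta^t-\theta^t\|\le\frac2\mu\Big(\sqrt s+s\sqrt{8/\mu}\Big)\omega .$$
So a choice of $\omega=1/\mathrm{poly}(k,1/\mu,1/\delta)$ ensures $\|\hat\theta^t-\theta^t\|\le\lambda$ and $\|\hat g^t-g^t\|_\infty\le\lambda$.

There are at most $M=d(1+ks)$ entries to estimate, and each is the mean of a variable with exponential tails. We use the one-bit randomizer with clipping level $O(\log(2/\omega))$, and $O(\varepsilon^{-2}\omega^{-2}\log^2(2/\omega)\log(8M))$ fresh users per entry. With probability at least $3/4$, all errors are then at most $\omega$. This gives the stated number of users.

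Work on that event. We have $\|g^t\|^2\le8\|\theta^t-\theta^\star\|_\Sigma^2\le64$, and every added coordinate has $|g_j^t|>\lambda$. So each step adds at most $64/\lambda^2$ coordinates, and the protocol does not abort.

If each of the $k$ steps adds a coordinate of $\operatorname{supp}\theta^\star$, then $\theta^k=\theta^\star$. Otherwise, some step $t$ adds none. Let $v=\theta^t-\theta^\star$. The gradient $g^t$ vanishes on $I_t$ and is at most $3\lambda$ in magnitude on $\operatorname{supp}\theta^\star\setminus I_t$. Hence
$$\|v\|_\Sigma^2=\langle g^t,v\rangle\le3\lambda\sqrt k\,\|v\|\le3\lambda\sqrt{k/\mu}\,\|v\|_\Sigma .$$
Since $f(\theta^k)\le f(\theta^t)$, we obtain $\|\theta^k-\theta^\star\|\le3\lambda\sqrt k/\mu$. In both cases, $\|\hat\theta^k-\theta^\star\|\le3\delta/16+\lambda\le\delta$. ∎

## E Proof of Lemma 3 and Lemma 4

### E.1 Proof of Lemma 3

For a transcript with factors $g_i$, put $U_i=(P'-P)[g_i]/P[g_i]$. Then
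$$\mathrm{KL}(Q_P\|Q_{P'})=-\sum_i\mathbb E_{Q_P}\log(1+U_i).$$
The quantity $1+U_i$ is the likelihood ratio of the transcript when only user $i$ is switched from $P$ to $P'$. Hence $\mathbb E_{Q_P}U_i=0$.

By (7), $1+U_i\ge1/e$, and so $U_i-\log(1+U_i)\le\frac e2U_i^2$. For each fixed transcript, averaging over $P'$ gives
$$\mathbb EU_i^2\le\chi(e^\varepsilon-1)^2\le3\chi\varepsilon^2 .$$
The law $Q_P$ does not depend on $P'$, so we may exchange the two expectations. Summing over $i$ completes the proof. ∎

### E.2 Proof of Lemma 4

The functions $\varphi_a$ have mean zero and are orthogonal in $L^2(P)$. Bessel's inequality gives
$$\sum_aP[g\varphi_a]^2\le V\operatorname{Var}_P(g)\le V\operatorname{osc}(g)^2/4,$$
which proves (a).

For (b), take two different unordered pairs. One index of the first is absent from the second, and integrating over that coordinate shows that the two functions are orthogonal. Apply Bessel's inequality separately to the families with $a<a'$ and with $a>a'$. ∎

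## F Proof of Theorem 2

We compare each instance with its neighbors, in the manner of Acharya et al. (2023).

**Testing step.** Each construction below has an integer $h$ and an amplitude $\alpha=\delta\sqrt{32/h}$. The base instance $P$ contains $h-1$ uniformly random disjoint items, which are coordinates or ordered pairs of coordinates. The alternative $P'$ adds one more uniformly random item.

The first coordinate $a$ of the added item has $\theta^\star_a=0$ under $P$ and $\theta_a^\star=\alpha$ under $P'$. Given $P'$, it is uniform over $h$ coordinates. Given $P$, it is uniform over at least $h$ coordinates.

An estimate with error at most $\delta$ errs by $\alpha/2$ or more on at most $h/8$ coordinates. For a $\delta$-accurate protocol, the event $\hat\theta_a\ge\alpha/2$ therefore has probability at least $5/8$ under the alternative and at most $3/8$ under the base. Pinsker's inequality gives $\mathbb E\,\mathrm{KL}(Q_P\|Q_{P'})\ge1/8$. If the hypothesis of Lemma 3 holds with constant $\chi$ for every base instance, then
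$$n\ge\frac1{40\varepsilon^2\chi}. \tag{10}$$

**Part (a).** Take $h=k$. For a set $I$ of at most $k$ coordinates, define an instance as follows. With probability $1-\mu$, the record is zero. Otherwise $x$ is uniform on $\{\pm1\}^d$, and $y\in\{\pm\sigma/2\}$ has conditional mean $\alpha\sum_{j\in I}x_j$.

This is well defined because $k\alpha\le\sigma/2$. The instance lies in $\mathcal P_{\rm bd}\cap\mathcal P_{\rm sg}$, with $\Sigma=\mu I_d$ and $\theta^\star=\alpha\mathbf 1_I$. Adding the coordinate $a$ changes $P[g]$ by
$$\frac{2\mu\alpha}\sigma\,\mathbb E_{\rm unif}\big[g\cdot\operatorname{sign}(y)\,x_a\big],$$
where the expectation is under the uniform law on $\{\pm1\}^d\times\{\pm\sigma/2\}$. Lemma 4(a), with $|F|\ge d/2$, gives $\chi=2\mu^2\alpha^2/(\sigma^2d)$. Now (10) proves (a).

**Part (c).** Take $h=\lfloor k/2\rfloor$. Given at most $h$ disjoint ordered pairs, let $(x,y)$ be centered Gaussian with unit-variance features and $\operatorname{Var}(y)=\sigma^2$. For each pair $(a,a')$, set
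$$\mathbb E[x_ax_{a'}]=1-\mu,\qquad\mathbb E[yx_a]=\alpha\mu,\qquad\mathbb E[yx_{a'}]=-\alpha\mu .$$
All other covariances are zero. Then $\mu I_d\preceq\Sigma\preceq2I_d$, and $\theta^\star=\alpha\sum(e_a-e_{a'})$ has norm at most $8\delta\le B$. The noise variance lies between $\sigma^2-64\mu\delta^2\ge\frac{15}{16}\sigma^2$ and $\sigma^2$, so the instance is valid.

Fix a base instance $P$, with residual $\xi$ of variance $s^2$. Let $F$ be its set of unused coordinates, so that $|F|-1\ge d/2$. Keep the same function $\xi$ of the record after adding $(a,a')$. Under both $P$ and $P'$, the triple
$$\Big(\frac\xi s,\ \frac{x_a-x_{a'}}{\sqrt2},\ \frac{x_a+x_{a'}}{\sqrt2}\Big)$$
is independent of the other features. Its covariance changes from $I_3$ to $I_3+E$, where
$$E=\begin{pmatrix}0&\sqrt2\gamma&0\\ \sqrt2\gamma&\mu-1&0\\0&0&1-\mu\end{pmatrix},\qquad\gamma=\frac{\alpha\mu}s .$$
We have $\gamma^2\le\mu^2/30$ and $\gamma^2\le C\mu^2\delta^2/(k\sigma^2)$. By (8), the density $\Lambda=dP'/dP$ satisfies
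$$P[\Lambda^2]=\big((\mu-2\gamma^2)(2-\mu)\,(2-\mu-2\gamma^2)\mu\big)^{-1/2}\le2/\mu . \tag{11}$$

Let $1+\varphi_a$ be the integral of $\Lambda$ over $x_{a'}$, and let $1+\varphi'_{a'}$ be its integral over $x_a$. These are the densities of standard bivariate Gaussians with correlations $\pm\gamma$, relative to independent ones. By (8), $\varphi_a$ and $\varphi'_{a'}$ have squared norm $\gamma^2/(1-\gamma^2)\le2\gamma^2$, and they satisfy Lemma 4(a). Write
$$\Lambda-1=\varphi_a+\varphi'_{a'}+\psi_{aa'} .$$
The three terms are orthogonal, and $\psi_{aa'}$ satisfies Lemma 4(b) with $V=P[\Lambda^2]-1$. Bounding the square of a sum of three terms by three times the sum of their squares, we may take
$$\chi=\frac{6\gamma^2}d+\frac{6V}{d^2}. \tag{12}$$
Together, (10), (11) and (12) prove (c).

**Part (b).** For $k=1$, use the instances of part (a). For $k\ge2$, first build the Gaussian instances above with $1$ in place of $\mu$. Then (11) gives $V=2\gamma^2/(1-2\gamma^2)\le3\gamma^2$, and (12) gives $\chi\le C\delta^2/(k\sigma^2d)$.

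Now replace each record by zero with probability $1-\mu$. The resulting instances lie in $\mathcal P_{\rm sg}$, with $\Sigma=\mu I_d$ and the same $\theta^\star$. Every difference $P'-P$ is multiplied by $\mu$, so $\chi$ is multiplied by $\mu^2$. Applying (10) proves (b). ∎

## G Proof of Theorem 4

Let $m=3r$, and let $J$ be a uniformly random list of $m$ distinct coordinates. Write $P^s=P_J^s$, and draw the records from $P^m$. The rescaling in Lemma 1 does not depend on $J$. So it suffices to show that $\|\hat\theta-\theta^\star\|\ge q^r\|\theta^\star\|/11$ with probability at least $3/4$, averaged over $J$.

**Step 1: an edge with two unknown endpoints is nearly invisible.** Fix $1\le s<m$ and condition on $j_1,\dots,j_{s-1}$. This determines $P^{s-1}$. The pair $(a,a')=(j_s,j_{s+1})$ is uniform among ordered pairs from the set $F$ of unused coordinates, and $|F|-1\ge d/2$.

Let $V_t$ be the variance under $P^m$ of the residual of $x_{j_t}$ after regression on $x_{j_0},\dots,x_{j_{t-1}}$. Then $V_0=1$ and $V_t=1-\rho^2/V_{t-1}$. Since $\rho^2\le1/4$, induction gives $V_t\ge1/2$. Let $Y$ be the standardized residual of $x_{j_{s-1}}$, and put $\rho'=\rho/\sqrt{V_{s-1}}$, so that $\rho'^2\le1/2$.

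Under each of $P^{s-1}$, $P^s$ and $P^{s+1}$, the triple $(Y,x_a,x_{a'})$ is independent of $x_{j_0},\dots,x_{j_{s-2}}$ and of the other coordinates in $F$. Those remaining variables have the same law in all three cases. The covariance of the triple is, respectively,
$$I_3,\qquad\begin{pmatrix}1&\rho'&0\\ \rho'&1&0\\0&0&1\end{pmatrix},\qquad\begin{pmatrix}1&\rho'&0\\ \rho'&1&\rho\\0&\rho&1\end{pmatrix}.$$
Let $\Lambda_1$ and $\Lambda_2$ be the densities of $P^s$ and $P^{s+1}$ with respect to $P^{s-1}$, and set $\psi_{aa'}=\Lambda_2-\Lambda_1$.

Integrating $\Lambda_2$ over $x_{a'}$ gives $\Lambda_1$. Integrating either density over $x_a$ gives $1$, because $Y$ and $x_{a'}$ are independent under both laws. So $\psi_{aa'}$ integrates to zero over each of the two coordinates. Since $\Lambda_1$ is a conditional expectation of $\Lambda_2$, formula (8) gives
$$P^{s-1}[\psi_{aa'}^2]=P^{s-1}[\Lambda_2^2]-P^{s-1}[\Lambda_1^2]\le\frac1{1-\rho'^2-\rho^2}-1\le3 .$$
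By Lemma 4(b), the conditional mean square of $(P^{s+1}-P^s)[g]$ is at most $6\operatorname{osc}(g)^2/d^2$, for every fixed bounded $g$. Telescoping over $s=t,\dots,m-1$ and applying Minkowski's inequality, we obtain for $1\le t\le r$
$$\mathbb E\Big[\big((P^m-P^t)[g]\big)^2\,\Big|\,j_1,\dots,j_{t-1}\Big]\le\chi\operatorname{osc}(g)^2,\qquad\chi=\frac{6m^2}{d^2}. \tag{13}$$

**Step 2: a transcript that depends on one new vertex per round.** Fix the transcript before round $t$, and fix a user. Let $g$ be her factor in that transcript, and let $g_z$ be her factor after she also sends $z$ in round $t$. Then $\sum_zg_z=g$. By the factorization, the messages of round $t$ are conditionally independent, and hers has law
$$p'(z)=P^m[g_z]/P^m[g].$$
This is the posterior resampling view of Joseph et al. (2019). Define a *truncated transcript* by drawing the messages of round $t$ independently from
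$$p(z)=P^t[g_z]/P^t[g]$$
instead. The first $t$ rounds of the truncated transcript depend on $J$ only through $j_1,\dots,j_t$.

To compare the two laws, rescale $g$ and all the $g_z$ by a common factor so that $\inf g=1$. Discard impossible messages, and put $c_z=\inf g_z$. By (7),
$$1\le g\le e^\varepsilon,\qquad c_z\le g_z\le e^\varepsilon c_z,\qquad\sum_zc_z\le1,\qquad p(z)\le e\,c_z .$$
With $H=P^m-P^t$, we have
$$p'(z)-p(z)=\frac{H[g_z]-p(z)H[g]}{P^m[g]} .$$
Therefore
$$\mathrm{KL}(p\|p')\le\sum_z\frac{(p'(z)-p(z))^2}{p'(z)}\le\sum_z\Big(\frac{2H[g_z]^2}{c_z}+2e^2c_zH[g]^2\Big).$$

The functions $g$ and $g_z$ are determined by the earlier rounds. Under the truncated law, those rounds are independent of $(j_t,\dots,j_m)$ given $j_1,\dots,j_{t-1}$. So (13) applies, and the expectation of the right side is at most
$$2(1+e^2)(e^\varepsilon-1)^2\chi\le50\varepsilon^2\chi .$$
Apply the chain rule over the $r$ rounds and $n$ users. For the joint laws of $J$ and the transcript,
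$$\mathrm{KL}(\text{truncated}\,\|\,\text{true})\le50nr\varepsilon^2\chi=\frac{2700\,nr^3\varepsilon^2}{d^2}\le0.027 .$$
By Pinsker's inequality, their total variation distance is less than $0.12$.

**Step 3: the rest of the path is missed.** Under the truncated law, given $j_1,\dots,j_r$ and $\hat\theta$, each $j_t$ with $t>r$ is uniform over the other $d-r$ coordinates. Let $U$ index the $2m$ entries of $\hat\theta$ of largest magnitude. Then $\Pr(j_t\in U)\le6r/(d-r)\le6/99$.

Put $\mathcal T=\sum_{t>r}\tau_t^2$. By Markov's inequality, with probability at least $1-12/99$,
$$\sum_{t>r,\ j_t\notin U}\tau_t^2\ge\mathcal T/2 .$$
The set $U$ contains at least $m$ coordinates outside $J$. Match each $j_t\notin U$ with a distinct such coordinate $i_t$. Since $|\hat\theta_{i_t}|\ge|\hat\theta_{j_t}|$ and $\theta^\star_{i_t}=0$, the squared errors on $i_t$ and $j_t$ sum to at least
$$\hat\theta_{j_t}^2+(\hat\theta_{j_t}-\theta^\star_{j_t})^2\ge\tau_t^2/2 .$$
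By Lemma 1, on this event
$$\|\hat\theta-\theta^\star\|^2\ge\frac{\mathcal T}4\ge\frac{q^{2r}}{108}\|\theta^\star\|^2 .$$
Under the true law, the same inequality holds with probability at least $1-12/99-0.12>3/4$. Since $\sqrt{108}<11$, some fixed $J$ gives the required instance. ∎

## H Proof of Corollary 1 and Corollary 2

For Corollary 1, apply Theorem 1 with $\zeta=1/4$. In the bounded case, the hypothesis gives $kS^2\le\sigma^2/\delta^2$. In the sub-Gaussian case, $B\le\sigma$ gives $S^2\le C\sigma^2/\delta^2$. The lower bounds are Theorem 2(a) and (b).

For Corollary 2(a), use Theorem 3(a) if $k\ge\sqrt\kappa\log(1/\delta)$, and Theorem 3(b) otherwise.

For Corollary 2(b), note that $\kappa\ge4$ implies $\log(1/q)\le2/(\sqrt\kappa-1)\le4/\sqrt\kappa$. If $r<r^\star/8$, then $q^r>\sqrt\delta\ge11\delta$ and $r\le\min\{k/3,d/100\}$. Theorem 4 then rules out $\delta$-accuracy for every $n\le d^2/(10^5r^3\varepsilon^2)$. ∎
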